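\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\arcs}{arcs}
\DeclareMathOperator{\hk}{hk}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\lp}{lp}

\title{LP orientations of cyclic polytopes and\\ the strength of the shelling property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bfseries Abstract:}
Every LP digraph is an acyclic unique sink orientation with the Holt-Klee property and the shelling property. Avis, Miyata and Moriyama measured what the shelling property adds to the other conditions on crosspolytopes, where it excludes only a vanishing fraction of the candidates. We show how much stronger it can be, and how much it can still miss. Our main result characterizes the LP orientations of all cyclic polytopes of dimension $d\ge4$. The criterion asks for a noncrossing matching of local maxima with local minima, and can be tested in cubic time. For even $d$, allowing crossings gives exactly the shelling property. For fixed $d\ge4$ and $k=\lfloor d/2\rfloor$, we deduce that there are $k$-neighborly $d$-polytopes with $n$ vertices that have $n!$ acyclic Holt-Klee orientations, of which, up to polynomial factors, $\lambda_k^n$ have the shelling property and $(2k)^n$ are LP orientations. Here $2k<\lambda_k<4k$ and $\lambda_2=3+\sqrt3$. Finally we prove that for $k\ge2$ every $k$-neighborly polytope with $n$ vertices has at least $k!(k+1)^{n-k}$ orientations with the shelling property. Within this class, the base $\lambda_k$ is therefore optimal up to a factor of $4$.
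\end{quote}

\begin{quote}
{\bf Keywords: LP digraphs, shellability, cyclic polytopes, noncrossing matchings, total positivity}
\end{quote}

\section{Introduction}

Let $P$ be a convex $d$-polytope and let $P^*$ be its polar. Our terminology for polytopes is that of \cite{Ziegler}. A \emph{realization} of $P$ is a polytope with the same labelled face lattice. We consider the following properties of an orientation of the graph of $P$.
\begin{itemize}
\item {\it Acyclic unique sink orientation (acyclic USO)}: there is no directed cycle, and every non-empty face has exactly one source and one sink.
\item {\it Holt-Klee property} \cite{HK}: in every $j$-face, $j$ internally disjoint directed paths lead from the source to the sink.
\item {\it Shelling property} \cite{AM}: some topological sort of the vertices, read as an ordering of the facets of $P^*$, is a shelling.
\item {\it LP orientation}, or {\it LP digraph}: on some realization of $P$, some affine function increases along every directed edge.
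\end{itemize}
The last property implies the others. Let $\hk(P)$ be the number of acyclic USOs with the Holt-Klee property, let $\sh(P)$ be the number of these that also have the shelling property, and let $\lp(P)$ be the number of LP orientations.

Avis, Miyata and Moriyama \cite{AMM} constructed infinite families with $\sh(P)<\hk(P)$ in every dimension $d\ge4$, and called the excluded orientations \emph{$X$-type graphs}. They also estimated the strength of the shelling property. For the $d$-crosspolytope they obtained
\[ \frac{\sh(P)}{\hk(P)}<1-\frac1{(2d-3)^2+1}, \]
and the bounds in their appendix show that this ratio tends to $1$. We ask how small the ratio can be on other polytopes, and whether the orientations that survive are LP orientations.

The second question requires a description of the LP orientations, and few such descriptions are available. Mihalisin and Klee \cite{MK} proved that $\lp=\hk$ in dimension $3$. Develin \cite{Develin} proved that $\lp=\sh$ for crosspolytopes, and that $\lp/\hk\to0$ for cubes of growing dimension. Aoshima, Miyata and Moriyama \cite{AoMM} studied further classes in which the shelling property may be sufficient.

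We settle the case of the cyclic polytope $C(n,d)$. Throughout, $d\ge4$, $n\ge d+2$ and $k=\lfloor d/2\rfloor$ unless stated otherwise. The vertices are labelled by $[n]=\{1,\dots,n\}$ in their order along the moment curve. The graph is complete, so an acyclic orientation is a linear ordering of $[n]$. We describe it by a \emph{numbering}, that is, an injective function $f:[n]\to\R$ that increases along the directed edges.

Place $1,\dots,n$ around a circle. A \emph{peak} of $f$ is a vertex with a larger value than both of its neighbours on the circle, and a \emph{valley} is a vertex with a smaller value than both. Peaks and valleys alternate around the circle, and we call them \emph{turning points}.

\begin{defn}
A \emph{matching} is a set of disjoint pairs $(p,v)$, each consisting of a peak $p$ and a valley $v$. It is \emph{noncrossing} if the chords $pv$ are disjoint, and \emph{perfect} if it uses every turning point. A pair is \emph{heavy} if $f(p)>f(v)$. Let $\mu(f)$ be the least number of heavy pairs in a noncrossing perfect matching.

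A noncrossing matching is \emph{open} if no unmatched turning point lies, as an integer, between the two members of a pair. Its \emph{weight} is the total number of heavy pairs, unmatched peaks with value greater than $\max\{f(1),f(n)\}$, and unmatched valleys with value less than $\min\{f(1),f(n)\}$. Let $\mu'(f)$ be the least weight of an open matching.
\end{defn}

\begin{thm}\label{thm:lp}
A numbering $f$ gives an LP orientation of $C(n,d)$ if and only if
\[ \mu(f)\le k\quad\text{when } d=2k,\qquad\qquad \mu'(f)\le k\quad\text{when } d=2k+1. \]
This can be decided in $O(n^3)$ steps. For even $d$, every LP orientation occurs on a projective image of the convex hull of $n$ points of the moment curve.
\end{thm}

For $S\subseteq[n]$, let $\arcs(S)$ be the number of maximal runs of elements of $S$ on the circle, with $\arcs(\emptyset)=\arcs([n])=0$. An \emph{initial set} of $f$ is a set of the form $\{i:f(i)<t\}$.

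\begin{thm}\label{thm:shell}
A numbering of $C(n,2k)$ has the shelling property if and only if $\arcs(S)\le k$ for all initial sets $S$. A numbering of $C(n,2k+1)$ has it if and only if $\arcs(S)\le k$ for all initial sets $S$ that contain both or neither of $1$ and $n$.
\end{thm}

For even $d$, this is the condition of Theorem \ref{thm:lp} with crossings allowed (Corollary \ref{cor:cross}). The two theorems let us count. Let $\lambda_k$ be the largest eigenvalue of the tridiagonal $k\times k$ matrix $J$ with $J_{j,j}=2j$ and $J_{j,j\pm1}=j$.

\begin{thm}\label{thm:count}
Fix $d\ge4$. Let $P_n$ be $C(n,d)$ if $d$ is even, and the pyramid over $C(n-1,d-1)$ if $d$ is odd. Then $P_n$ is a $k$-neighborly $d$-polytope with $n$ vertices, and
\[ \hk(P_n)=n!,\qquad \sh(P_n)=\Theta\big(n^{d-2k+1}\lambda_k^n\big),\qquad \lp(P_n)=\Theta\big(n^{d-k}(2k)^n\big). \]
Moreover $2k<\lambda_k<4k$.
\end{thm}

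On these polytopes the shelling property accepts only a fraction $n^{-(1-o(1))n}$ of the acyclic Holt-Klee USOs. Even so, all but an exponentially small fraction of the accepted orientations fail to be LP orientations. The exponent $(1-o(1))n$ is best possible, since any polytope with $n$ vertices has $\sh\ge1$ and $\hk\le n!$. For neighborly polytopes we prove a finer lower bound.

\begin{thm}\label{thm:lower}
Let $k\ge2$. Every $k$-neighborly polytope $P$ with $n$ vertices, of any dimension, satisfies $\sh(P)\ge k!\,(k+1)^{n-k}$.
\end{thm}

For even $d$, Theorem \ref{thm:lp} determines when $1$ and $f$ lie in a totally positive subspace of dimension $d+1$. That bounds on sign changes do not suffice for such extensions is known, in a dual form, from an example of Galashin reported in \cite{KW}. The closest earlier result that we know is due to Saldanha, Shapiro and Shapiro \cite{SSS}. They proved that the Wronskian of two solutions of a disconjugate equation of order $r$ has at most $2(r-2)$ zeros, using a monotone rank function on sequences of plane vectors. The discrete counterpart of their bound is the necessary condition in Proposition \ref{prop:valleys}. We also use a monotone function of plane vectors, but ours involves a minimum over matchings and gives a condition that is sufficient as well. To prove sufficiency we use the construction of real rational functions from chord diagrams found in \cite{EG,NSV,SV}.

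\section{Preliminaries}

\subsection{Shellings}
We use shellings in the sense of \cite[Definition 8.1]{Ziegler}, as in \cite{AMM}. Let $F(v)$ be the facet of $P^*$ that corresponds to the vertex $v$. A \emph{stage} of an ordering is a pair $(S,v)$, where $S$ is the set of vertices that precede $v$. The stage is \emph{good} if $S=\emptyset$, or if $F(v)\cap\bigcup_{w\in S}F(w)$ is the union of a non-empty initial segment of a shelling of $F(v)$. An ordering is a shelling of $P^*$ exactly when all its stages are good. Whether a stage is good depends only on $S$, $v$ and the face lattice. We need two standard facts.
\begin{itemize}
\item[(S1)] If an affine function on some realization is negative on $S$, zero at $v$ and positive at the other vertices, then $(S,v)$ is good. Indeed, a small perturbation of the function gives a line shelling with this stage \cite{BM}.
\item[(S2)] The reverse of a shelling of $P^*$ is a shelling, and the union of a non-empty proper initial segment is a ball. See \cite[Lemma 8.10]{Ziegler} and \cite[Section 4.7]{OM}.
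\end{itemize}

If the graph of $P$ is complete, then all $n!$ acyclic orientations are USOs with the Holt-Klee property. A $j$-face has at least $j+1$ vertices, so its first and last vertices are joined by an edge and by $j-1$ disjoint paths of length two.

\subsection{Realizations of cyclic polytopes}
By Gale's evenness condition, the facets of $C(n,2k)$ are the unions of $k$ disjoint pairs $\{i,i+1\}$, taken modulo $n$. Each facet of $C(n,2k+1)$ consists of $k$ pairs $\{i,i+1\}$ and one of the vertices $1,n$. The vertex figures of $C(n,2k+1)$ at $1$ and at $n$ are copies of $C(n-1,2k)$, with the inherited order of labels.

Functions $u_1,\dots,u_s$ on a set $I$ of at least $s$ reals form a \emph{positive system} if $\det(u_j(i_l))_{j,l}>0$ for all $i_1<\dots<i_s$ in $I$. Part (a) of the next lemma is known \cite{Shemer,Sturmfels}; we include its short proof.

\begin{lem}\label{lem:real}
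(a) Points $q_1,\dots,q_n\in\R^{2k}$ realize $C(n,2k)$ if and only if the affine functions, evaluated at these points, have a basis that is a positive system on $[n]$.

(b) Let $a=f(1)<b=f(n)$. Then $f$ is given by an affine function on a realization of $C(n,2k+1)$ if and only if there is $u=(u_1,\dots,u_{2k})$ such that $u$, $(u,f-a)$ and $(u,b-f)$ are positive systems on $\{2,\dots,n-1\}$.
\end{lem}
\begin{proof}
(a) Suppose that there is a positive basis, and let $F$ be a facet of $C(n,2k)$. The determinant of the basis at $(F,i)$ is an affine function of $q_i$. It vanishes exactly for $i\in F$, and by the evenness condition it has constant sign elsewhere. So $F$ spans a simplex facet of the convex hull. Every ridge of these facets lies in two of them. As the dual graph is connected, there are no other facets.

Conversely, take a realization. Any $k$ vertices form a face, and so do any $k+1$ vertices that include two consecutive ones. Neither the positive nor the negative support of a nonzero affine dependence is a face. Hence any $2k+1$ vertices are affinely independent. The dependence on $2k+2$ vertices has $k+1$ coefficients of each sign, and if it involves $i$ and $i+1$ then their signs are opposite. Replacing $i$ by an unused label $i+1$ therefore preserves the sign of a maximal determinant. These exchanges connect all $(2k+1)$-subsets, so all the determinants have the same sign.

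(b) Take a realization, and let $u$ be a basis of the affine functions that vanish at $1$ and $n$. Then $(u,f-a)$ is a basis of those that vanish at $1$. By (a), applied to the vertex figure at $1$, its determinants on $\{2,\dots,n\}$ are nonzero and have one sign. The same holds for $(u,b-f)$ on $\{1,\dots,n-1\}$. For a $2k$-subset $I$ of $\{2,\dots,n-1\}$,
\begin{equation}\label{eq:ends}
\det(u,f-a)(I,n)=(b-a)\det u(I)=\det(u,b-f)(1,I).
\end{equation}
So all three systems are positive, after a change of sign of $u_1$ if necessary.

Conversely, put $u(1)=u(n)=0$ and $q_i=(u(i),f(i))$. By \eqref{eq:ends}, $(u,f-a)$ is positive on $\{2,\dots,n\}$ and $(u,b-f)$ is positive on $\{1,\dots,n-1\}$. As in (a), the first system shows that each facet of $C(n,2k+1)$ through $1$ spans a simplex facet of the convex hull, containing no other $q_i$. The second does the same for the facets through $n$. Again there can be no other facets.
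\end{proof}

The next lemma is a form of the classical factorization by generalized differences; compare \cite{Karlin}. An \emph{elementary operation} on a sequence of vectors either multiplies a term by a positive number or adds to a term its predecessor.

\begin{lem}\label{lem:diff}
Let $u_1,\dots,u_s$ be a positive system on $[m]$, and let $x:[m]\to\R^2$. For $s<i\le m$, let $z_i\in\R^2$ be the determinant of $(u_1,\dots,u_s,x)$ at $i-s,\dots,i$, computed for each coordinate of $x$. Then there are $y_1,\dots,y_s\in\R^2$ such that elementary operations transform $(y_1,\dots,y_s,z_{s+1},\dots,z_m)$ into $(x(1),\dots,x(m))$.
\end{lem}
\begin{proof}
We first arrange that $u_1,\dots,u_j$ is positive for every $j\le s$. Let $w_i=(u_1(i),\dots,u_s(i))$ and append $w_{m+1}=\sum_{i\le m}(-\epsilon)^{m-i}w_i$. For an $(s-1)$-set $I\subset[m]$, the term of lowest order in $\epsilon$ in $\det(w_I,w_{m+1})$ comes from the largest $i\notin I$, and it is positive. So all maximal minors remain positive for small $\epsilon>0$. Append $s$ vectors in this way and use them as the coordinate basis. The minor of the first $j$ coordinates on a $j$-set $I$ is now $\det(w_I,w_{m+j+1},\dots,w_{m+s})>0$. This change of basis multiplies each $z_i$ by a positive number.

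We now use induction on $s$, assuming only that for each $j\le s$ the determinants of $u_1,\dots,u_j$ at $j$ consecutive points are positive. The case $s=0$ is trivial. For $s>0$ and $2\le i\le m$, put
\[ Dg(i)=\frac{g(i)}{u_1(i)}-\frac{g(i-1)}{u_1(i-1)}. \]
By column operations, the determinant of $(u_1,g_2,\dots,g_j)$ at $j$ consecutive points is a positive multiple of the determinant of $(Dg_2,\dots,Dg_j)$ at the last $j-1$ of them. The induction hypothesis thus applies to $Du_2,\dots,Du_s$ and $Dx$. It produces $(Dx(2),\dots,Dx(m))$ from some sequence $(y_2,\dots,y_s,z_{s+1},\dots,z_m)$. Put $y_1=x(1)/u_1(1)$ in front, form partial sums, and multiply the $i$th term by $u_1(i)$.
\end{proof}

\section{Examples in dimension four}

We illustrate Theorems \ref{thm:lp} and \ref{thm:shell} before proving them. Their proofs do not use this section.

\begin{prop}\label{prop:valleys}
An LP orientation of $C(n,2k)$ has at most $2k-1$ valleys. An orientation of $C(n,4)$ is an LP orientation if and only if it has the shelling property and at most three valleys.
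\end{prop}
\begin{proof}
Suppose that there are $m$ valleys. The chords of a noncrossing perfect matching cut the disc into $m+1$ regions. The boundary of a region, traversed in a suitable direction, alternately follows the circle up from a valley to a peak and follows a chord from a peak to a valley. Since $f$ cannot increase all the way round, one of these chords is heavy. Each chord borders two regions, so $m+1\le2\mu(f)\le2k$.

Now let $k=2$ and assume the shelling property. If $m\le2$ then $\mu(f)\le2$. If $m=3$, some peak is lower than some valley, for otherwise the initial set that ends with the highest valley has three arcs. This peak and this valley are not consecutive turning points, so they are opposite among the six. Their chord extends to a noncrossing perfect matching, and $\mu(f)\le2$.
\end{proof}

For example, consider the numbering
\[ (f(1),\dots,f(8))=(1,3,2,5,4,7,6,8) \]
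of $C(8,4)$. Its non-empty proper initial sets have $1,2,1,2,1,2,1$ arcs. It is therefore an acyclic USO with the Holt-Klee and shelling properties. It has four valleys, so it is not an LP orientation.

\section{The cost of a polygon}

In this section we assign a cost to each cyclic sequence of plane vectors. We show that elementary operations never increase the cost, and that a nondegenerate sequence of cost $c$ can be traced by a polynomial curve of degree at most $c$.

\subsection{Walks}
For $\theta\in\R/\Z$, let $\fr\theta$ be its representative in $[0,1)$. Note that $\fr{\theta+\theta'}\le\fr\theta+\fr{\theta'}$.

\begin{defn}
A \emph{walk} $W$ is a cyclic sequence of steps on $\R/\Z$, each starting at the position where the previous one ends. A step has a sign and a length $\ell\ge0$, and changes the position by $+\ell$ or $-\ell$ accordingly. A junction of two steps is a \emph{peak} if the signs change there from $+$ to $-$, and a \emph{valley} if they change from $-$ to $+$. The \emph{cost} of $W$ is
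\[ c(W)=|W|+2\min_M\sum_{(p,v)\in M}\fr{\theta_v-\theta_p}. \]
Here $|W|$ is the total length, $\theta_p$ and $\theta_v$ are the positions of $p$ and $v$, and $M$ ranges over the perfect matchings of peaks with valleys that are noncrossing in the cyclic order of the junctions.
\end{defn}

\begin{lem}\label{lem:walk}
(a) Merging two consecutive steps of the same sign preserves the cost.

(b) Deleting a step of integer length $m\ge0$ lowers the cost by exactly $m$. In particular, the sign of such a step does not affect the cost.

(c) Shortening both steps at a turning point by the same amount does not increase the cost.
\end{lem}
\begin{proof}
Part (a) is clear. In (b) we must show that the minimum over $M$ is unchanged. The cyclic list of turning points, with their types and positions, either stays the same or loses a consecutive peak $p$ and valley $v$ with $\theta_p=\theta_v$. In the second case, any matching of the shorter list extends by $(p,v)$ at no charge. Conversely, take a matching of the longer list. If it contains $(p,v)$, remove that pair. Otherwise it contains pairs $(p,v')$ and $(p',v)$, which we replace by $(p',v')$. No crossing arises, since $p$ and $v$ are consecutive, and
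\[ \fr{\theta_{v'}-\theta_{p'}}\le\fr{\theta_{v'}-\theta_p}+\fr{\theta_v-\theta_{p'}}. \]

In (c), shortening by $s$ lowers $|W|$ by $2s$, and either lowers one $\theta_p$ or raises one $\theta_v$ by $s$. For any $M$ this changes one summand, which increases by at most $s$.
\end{proof}

\subsection{Corner cutting}
A \emph{polygon} $\Gamma$ is a cyclic sequence of vectors in $\R^2$. To form its walk, discard the zero vectors and give each remaining vector $x$ the position $\arg(x)/\pi$ modulo $1$. The signed length of the step from one vector to the next is the signed angle between them divided by $\pi$, taken in $[-1,1]$. For steps of length $0$ or $1$ either sign may be chosen, by Lemma \ref{lem:walk}(b). Let $c(\Gamma)$ be the cost of this walk.

\begin{lem}\label{lem:cut}
(a) Inserting between two consecutive vectors a nonnegative combination of them preserves the cost.

(b) Deleting a vector does not increase the cost.

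(c) Elementary operations do not increase the cost.

(d) A polygon with at most $2k+1$ nonzero vectors has cost at most $2k$.
\end{lem}
\begin{proof}
(a) The insertion splits a step, adds a step of length zero, or leaves the walk unchanged.

(b) We may assume that the deleted vector and at least one other vector are nonzero. If the two steps at the deleted vector have opposite signs, shorten both until one has length zero, and delete that one. If they have the same sign, merge them. If the merged step has length $1+s>1$, split it into steps of lengths $1$ and $s$, reverse the sign of the first, and continue as for opposite signs. In each case we obtain one step whose signed length lies in $[-1,1]$ and is congruent modulo $2$ to the sum of the original two. This is the step of the new polygon. By Lemma \ref{lem:walk} the cost has not increased.

(c) Positive scaling does not change the walk. To add $x$ to its successor $x'$, insert $x+x'$ between them and delete $x'$.

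(d) Suppose that there are $r_+$ positive steps of total length $U$ and $r_-$ negative steps of total length $D$. Since the polygon is closed, $U-D$ is an even integer. If there are no turning points, the cost is $|U-D|$, an even integer not exceeding $2k+1$.

Otherwise match each peak with the next valley. If the run of negative steps between them has length $\ell$, the pair contributes $\fr{-\ell}=\lceil\ell\rceil-\ell$, and $\lceil\ell\rceil$ is at most the number of steps in the run. So the cost is at most the even integer
\[ U-D+2\sum\lceil\ell\rceil\ \le\ U-D+2r_-. \]
Matching each valley with the next peak bounds the cost in the same way by an even integer not exceeding $D-U+2r_+$. The smaller of the two even integers is at most $r_++r_-\le2k+1$, hence at most $2k$.
\end{proof}

\subsection{Construction of a polynomial curve}
The gluing in the next proof follows \cite{EG,NSV,SV}. What we need from it is that the degree of the resulting map equals the cost.

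\begin{lem}\label{lem:curve}
Let $\Gamma=(x_1,\dots,x_m)$ be a polygon in which consecutive vectors are linearly independent. Suppose that its walk has turning points, and that no peak has the same position as a valley. Then there are reals $t_1<\dots<t_m$ and a polynomial map $R:\R\to\R^2$ of degree at most $c(\Gamma)$ such that each $R(t_i)$ is a positive multiple of $x_i$.
\end{lem}
\begin{proof}
Identify $\R/\Z$ with the real circle $\R\cup\{\infty\}$ of the Riemann sphere by $\theta\mapsto\tan\pi\theta$. Mark $m$ points counterclockwise on the boundary of a closed disc, and draw the chords of an optimal matching $M$. Define a map $\varphi$ from the boundary to $\R/\Z$ by following the walk, at constant speed on each step. Along the chord from a peak $p$ to a valley $v$, let $\varphi$ move in the positive direction through the distance $\fr{\theta_v-\theta_p}$, which is nonzero by assumption.

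Traverse the boundary of a region of the disc counterclockwise. Suppose that it contains a run of positive steps. This run ends at a peak. It is followed by a chord to a valley, along which $\varphi$ still moves positively, and then by another positive run. Hence $\varphi$ moves positively around the whole boundary of the region. In the same way, it moves negatively around every other region. So on the boundary of each region, $\varphi$ is a covering of the circle with some number $e\ge1$ of sheets. The two regions that share a chord have opposite signs.

Extend $\varphi$ over each region by a map topologically equivalent to $z\mapsto z^e$. Its image is to be the upper hemisphere for a positive region and the lower hemisphere for a negative one. Glue a mirror copy of the disc along the boundary, and define $\varphi$ on it by complex conjugation. Any two regions with a common edge now map to opposite hemispheres, so $\varphi$ is an orientation-preserving branched covering of spheres. Of each region and its mirror image, exactly one covers the upper hemisphere. The degree is thus the sum of the numbers $e$ over the regions of the first disc. Each step borders one of these regions and each chord borders two, so
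\[ \deg\varphi=|W|+2\sum_{(p,v)\in M}\fr{\theta_v-\theta_p}=c(\Gamma), \]
where $W$ is the walk of $\Gamma$.

Pull back the complex structure by $\varphi$. By the uniformization theorem, the domain becomes the Riemann sphere and $\varphi$ becomes a rational function. The mirror symmetry is an antiholomorphic involution with fixed points, so in a suitable coordinate $t$ it is complex conjugation. We choose $t$ so that the marked points are finite and satisfy $t_1<\dots<t_m$. Then $\varphi=B/A$ for coprime real polynomials $A,B$ of degree at most $c(\Gamma)$.

The map $R=(A,B)$ does not vanish on $\R$, and $\arg(R)/\pi$ follows the walk modulo $1$. After replacing $R$ by $-R$ if necessary, $R(t_1)$ is a positive multiple of $x_1$. Between $t_i$ and $t_{i+1}$ the argument of $R$ changes by the signed angle from $x_i$ to $x_{i+1}$. The claim follows for every $i$.
\end{proof}

\section{LP orientations of cyclic polytopes}

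In this section we prove Theorem \ref{thm:lp}. Given a numbering $f$, put $x_i=(1,f(i))$ and $\Gamma_0=(x_1,\dots,x_n)$. We represent the position of $x_i$ by $\theta_i=\arctan(f(i))/\pi\in(-\frac12,\frac12)$. The walk of $\Gamma_0$ has the same turning points as $f$, and its length is $2(\sum_p\theta_p-\sum_v\theta_v)$. For representatives in $(-\frac12,\frac12)$ we have
\begin{equation}\label{eq:frac}
\fr{\theta_v-\theta_p}=\theta_v-\theta_p+\begin{cases}1&\text{if }\theta_p>\theta_v,\\0&\text{otherwise.}\end{cases}
\end{equation}
Summing over a matching gives
\begin{equation}\label{eq:even}
c(\Gamma_0)=2\mu(f).
\end{equation}
Since $\mu$ and $\mu'$ depend only on the ordering, in proving necessity we may assume that $f$ itself is affine on a realization.

\subsection{Even dimension}
Let $d=2k$, and let $f$ be affine on a realization. By Lemma \ref{lem:real}(a) the affine functions have a positive basis $u_1,\dots,u_{2k+1}$. Apply Lemma \ref{lem:diff} to $x=(1,f)$. Both coordinates of $x$ lie in the span of the basis, so all $z_i$ vanish. Lemma \ref{lem:cut}(c),(d) gives $c(\Gamma_0)\le2k$, and so $\mu(f)\le k$.

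Conversely, let $\mu(f)\le k$. By \eqref{eq:even} and Lemma \ref{lem:curve} there are $t_1<\dots<t_n$ and polynomials $A,B$ of degree at most $d$ with $A(t_i)>0$ and $B(t_i)=f(i)A(t_i)$. The points
\[ q_i=\frac{(1,t_i,\dots,t_i^d)}{A(t_i)} \]
lie in the hyperplane of $\R^{d+1}$ on which the linear form given by the coefficients of $A$ equals $1$. They are the images of points of the moment curve under a projective transformation whose denominator is positive on their convex hull. Hence they realize $C(n,d)$. The linear form given by the coefficients of $B$ takes the value $f(i)$ at $q_i$.

\subsection{Odd dimension}
Let $d=2k+1$. Reversing the labels preserves both $C(n,d)$ and $\mu'$, so we assume $a=f(1)<b=f(n)$. Put $\delta=\theta_n-\theta_1\in(0,1)$ and
\[ \Gamma_N=\big(x_1,\dots,x_n,(-x_1,x_n)^N\big), \]
where an exponent denotes repetition. The steps from $x_n$ to $-x_1$ and back are $+(1-\delta)$ and $-(1-\delta)$. The closing step from $x_n$ to $x_1$ is $-\delta$.

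\begin{lem}\label{lem:odd}
If $N\ge n$, then $c(\Gamma_N)=2N+2\mu'(f)$.
\end{lem}
\begin{proof}
Insert a negative step of length zero after the first $x_n$. The turning points are now those of $f$, which we call \emph{old}, followed by $2N$ \emph{new} ones. The new ones are alternately valleys at $\theta_n$ and peaks at $\theta_1$, beginning with a valley. Give them the values $b$ and $a$ respectively. The length of the walk is $2N+2(\sum_p\theta_p-\sum_v\theta_v)$, where the sums include the new points. By \eqref{eq:frac}, $c(\Gamma_N)=2N+2\nu$, where $\nu$ is the least number of heavy pairs in a noncrossing perfect matching of the whole list.

In any such matching, the pairs of old points form an open matching. An old peak above $b$, or an old valley below $a$, forms a heavy pair with any new partner. Hence $\mu'(f)\le\nu$.

Conversely, take an open matching with unmatched turning points $w_1<\dots<w_j$. The number $j$ is even. The turning points between $w_i$ and $w_{i+1}$ are matched among themselves, and so are the old points after $w_j$. The last old turning point is a peak, because $f(n)>f(1)$. It follows that $w_j,w_{j-1},\dots,w_1$ are alternately peaks and valleys, beginning with a peak. Match them, in this order, with the first $j$ new points. Match the remaining new points in consecutive pairs, none of which is heavy. The result is noncrossing, and its number of heavy pairs is the weight of the open matching. Hence $\nu\le\mu'(f)$.
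\end{proof}

Fix $N=n$. We shall use the identity
\begin{equation}\label{eq:coord}
(b-a)\,x_i=(b-f(i))\,x_1+(f(i)-a)\,x_n.
\end{equation}

\medskip\noindent{\it Necessity.}
Let $f$ be affine on a realization, and take $u$ from Lemma \ref{lem:real}(b). Apply Lemma \ref{lem:diff} to $u$ and $x_2,\dots,x_{n-1}$. By \eqref{eq:coord}, each $z_i$ is a positive combination of $x_1$ and $x_n$. Consider the polygon
\[ \Gamma'=\big(y_1,\dots,y_{2k},\ (x_n,x_1)^{N-1},\ x_n,\ (-x_1,x_n)^N,\ x_1,\ x_n\big). \]
There are fewer than $N$ vectors $z_i$. Insert them in order into different gaps of the block $(x_n,x_1)^{N-1}$. Then delete the original vectors of that block, and the final $x_n$. Elementary operations now turn the $y$'s and $z$'s into $x_2,\dots,x_{n-1}$, which gives $\Gamma_N$ as a cyclic sequence. By Lemma \ref{lem:cut}, $c(\Gamma_N)\le c(\Gamma')$.

The steps of $\Gamma'$ from the first displayed $x_n$ to the last are
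\[ (-\delta,+\delta)^{N-1},\quad \big(+(1-\delta),-(1-\delta)\big)^N,\quad -\delta,+\delta. \]
In a block $-\delta,+\delta,+(1-\delta),-(1-\delta)$, merge the middle two steps into a step of length $1$ and delete it. Then do the same with the outer two. By Lemma \ref{lem:walk} this removes the block and lowers the cost by exactly $2$. After $N-1$ such removals the steps $+(1-\delta),-(1-\delta),-\delta,+\delta$ remain, and we remove them in the same way. By Lemma \ref{lem:cut}(d),
\[ c(\Gamma')=2N+c(y_1,\dots,y_{2k},x_n)\le2N+2k. \]
Lemma \ref{lem:odd} now gives $\mu'(f)\le k$.

\medskip\noindent{\it Sufficiency.}
Let $\mu'(f)\le k$. Deleting $x_1$ from $\Gamma_N$ leaves a polygon of cost at most $2N+2k$. In this polygon every copy of $-x_1$ is a peak, no copy of $x_n$ is a peak, and all other positions occur only once. So Lemma \ref{lem:curve} applies. It gives reals
\[ t_2<\dots<t_{n-1}<e_0<\dots<e_{2N} \]
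and a map $R=g\,x_1+h\,x_n$, where $g$ and $h$ are polynomials of degree at most $2N+2k$. The vector $R(e_j)$ is a positive multiple of $x_n$ for even $j$, and of $-x_1$ for odd $j$. Thus the numbers $(-1)^jg(e_j)$ are nonnegative and not all zero, and the same is true for $h$. By \eqref{eq:coord} there are $\rho_i>0$ with
\[ g(t_i)=\rho_i(b-f(i)),\qquad h(t_i)=\rho_i(f(i)-a). \]

Let $\omega(t)=\prod_{j=0}^{2N}(e_j-t)$, which is positive for $t<e_0$. Partial fractions give
\[ \frac{g(t)}{\omega(t)}=g_0(t)+\sum_{j=0}^{2N}\frac{\gamma_j}{e_j-t},\qquad \gamma_j=\frac{g(e_j)}{\prod_{l\ne j}(e_l-e_j)}\ge0, \]
where $g_0$ is a polynomial of degree less than $2k$ and some $\gamma_j$ is positive. So $g/\omega$ has positive $2k$th derivative for $t<e_0$, and its divided differences of order $2k$ are positive there. A determinant of $(1,t,\dots,t^{2k-1},g/\omega)$ is such a divided difference times a Vandermonde determinant. This system is therefore positive on $\{t_2,\dots,t_{n-1}\}$, and the same holds with $h$ in place of $g$.

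Multiply all values at $t_i$ by $\omega(t_i)/\rho_i>0$, and put $u_j(i)=t_i^{j-1}\omega(t_i)/\rho_i$ for $1\le j\le2k$. Then $u$, $(u,b-f)$ and $(u,f-a)$ are positive systems. By Lemma \ref{lem:real}(b), $f$ gives an LP orientation.

\subsection{Completion of the proof of Theorem \ref{thm:lp}}
It remains to compute $\mu$ and $\mu'$. List the turning points in the order of their labels. In a noncrossing perfect matching of an interval of this list, the partner of the first point separates two shorter intervals that are matched independently. Dynamic programming therefore finds the optimum for all intervals, and in particular $\mu(f)$, in $O(n^3)$ steps. An open matching divides the list into unmatched points and perfectly matched intervals. A further $O(n^2)$ steps thus give $\mu'(f)$. \qed

\section{The shelling property on cyclic polytopes}

\begin{proof}[Proof of Theorem \ref{thm:shell}]
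Suppose that an initial set $S$ violates the condition, and let $r=\arcs(S)>k$. The complement of $S$ also has $r$ arcs. For odd $d$ we may therefore assume, by (S2), that $S$ contains neither $1$ nor $n$. Then every facet of $C(n,d)$ meets at most $k$ arcs of $S$.

By the nerve theorem, $\bigcup_{v\in S}F(v)$ is homotopy equivalent to the complex $\Delta$ of proper faces of $C(n,d)$ with all vertices in $S$. Choose one vertex in each arc, and map each vertex of $S$ to the chosen vertex of its arc. Since any $k$ vertices form a face, this is a simplicial retraction of $\Delta$ onto the $(k-1)$-skeleton of a simplex with $r>k$ vertices. Hence $\bigcup_{v\in S}F(v)$ has nonzero reduced homology. By (S2) the ordering is not a shelling.

Conversely, assume the condition. Let $(S,v)$ be a stage and let $T=[n]\setminus(S\cup\{v\})$. Choose a numbering $g$ that is negative on $S$, zero at $v$ and positive on $T$. Let it first decrease and then increase along each arc of $S$, and first increase and then decrease along each arc of $T$; either phase may be empty. By (S1), it suffices to show that $g$ can be chosen to give an LP orientation.

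The numbering $g$ has one valley in each arc of $S$ and none in $T$. It has a valley at $v$ exactly when both neighbours of $v$ lie in $T$. So it has $\max\{\arcs(S),\arcs(S\cup\{v\})\}$ valleys.

{\it Case 1: $d$ is even, or $1$ and $n$ both lie in $S$, or both lie in $T$.}
There are at most $k$ valleys, so $\mu'(g)\le\mu(g)\le k$.

{\it Case 2: $d$ is odd, and each of $S,T$ contains at most one of $1,n$.}
If $S$ contains one of these two vertices, give that vertex the smallest value of $g$. If $T$ contains one, give it the largest value. Consider the empty matching. If $v\notin\{1,n\}$, its weight is $0$. If $v\in\{1,n\}$ and the other of the two lies in $T$, its weight is $\arcs(S)\le k$. If the other lies in $S$, its weight is $\arcs(T)=\arcs(S\cup\{v\})\le k$.

In both cases Theorem \ref{thm:lp} applies.
\end{proof}

\begin{cor}\label{cor:cross}
A numbering of $C(n,2k)$ has the shelling property if and only if it has a perfect matching, possibly with crossings, that has at most $k$ heavy pairs.
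\end{cor}
\begin{proof}
For an initial set $S$, the number $\arcs(S)$ is the number of valleys in $S$ minus the number of peaks in $S$. So every perfect matching pairs at least $\arcs(S)$ valleys in $S$ with peaks outside $S$, and these pairs are heavy.

Conversely, go through the valleys in increasing order of value, and match each with a lower unmatched peak when there is one. Let $S$ be the initial set that ends at the last valley for which this fails. At that moment all peaks in $S$ are matched with valleys in $S$, so the number of failures is $\arcs(S)$. Any completion of the matching has at most this many heavy pairs.
\end{proof}

\section{The strength of the shelling property}

\subsection{Proof of Theorem \ref{thm:count}}
The polytopes $P_n$ are $k$-neighborly with $k\ge2$, so $\hk(P_n)=n!$. First let $d=2k$.

We encode orderings by weighted paths, following Fran\c con and Viennot \cite{FV}. Up to the $n$ rotations of the circle, an ordering is a cyclic arrangement of the ranks $1,\dots,n$. Build it by adding the ranks in increasing order, and call the current number $j$ of arcs the \emph{level}. Rank $1$ gives level $1$. Each of the ranks $2,\dots,n-1$ does one of three things.
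\begin{itemize}
\item It extends an arc, in one of $2j$ ways, and the level stays $j$.
\item It starts an arc in one of the $j$ gaps. It is a valley, and the level becomes $j+1$.
\item If $j\ge2$, it may close one of the $j$ gaps. It is a peak, and the level becomes $j-1$.
\end{itemize}
After rank $n-1$ the level is $1$, and rank $n$ closes the last gap. These sequences of choices correspond bijectively to the cyclic arrangements. By Theorem \ref{thm:shell}, the shelling property says that the level never exceeds $k$. Hence
\begin{equation}\label{eq:exact}
\sh(C(n,2k))=n\,(J^{n-2})_{1,1}.
\end{equation}
The matrix $J$ is nonnegative and primitive, so this is $\Theta(n\lambda_k^n)$ by the Perron--Frobenius theorem. As $k\ge2$, the eigenvalue $\lambda_k$ exceeds the diagonal entry $2k$. All row sums are less than $4k$, so $\lambda_k<4k$.

To count LP orientations, delete the extensions from a sequence of choices and call the result its \emph{pattern}. The pattern determines the cyclic order and the relative values of the turning points, and hence $\mu$. The generating function for the ways of putting extensions back is a product with one factor $1/(1-2jz)$ for each visit of the pattern to a level $j$.

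By Proposition \ref{prop:valleys}, the level rises at most $2k-2$ times in the pattern of an LP orientation. So there are finitely many such patterns. None of them exceeds level $k$. The first visit to level $k$ needs $k-1$ rises and each later visit needs another, so there are at most $k$ visits. Each pattern therefore accounts for $O(n^{k-1}(2k)^n)$ cyclic arrangements, and a pattern with $k$ visits attains this order.

Such a pattern exists. Take points $l_1,\dots,l_{2k-1},r_{2k-1},\dots,r_1$ in this cyclic order, and give them increasing values in the order
\[ l_1,l_3,\dots,l_{2k-1},\qquad l_2,r_2,l_4,r_4,\dots,l_{2k-2},r_{2k-2},\qquad r_1,r_3,\dots,r_{2k-1}. \]
The valleys are the $l_i$ with $i$ odd and the $r_i$ with $i$ even, and all other points are peaks. The level is $k$ after $l_{2k-1}$ and after each $r_i$ with $i$ even, which makes $k$ visits. The chords $l_ir_i$ do not cross, and only the $k$ with odd $i$ are heavy. Thus $\mu\le k$, and $\lp(C(n,2k))=\Theta(n^k(2k)^n)$.

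Now let $d=2k+1$, so that $P_n$ is the pyramid over $Q=C(n-1,2k)$. It suffices to show that an ordering of $P_n$ is an LP orientation, or a shelling, exactly when its restriction to $Q$ is. Both counts are then $n$ times those of $Q$. For LP orientations this holds because an affine function on the base extends with any prescribed value at the apex.

Suppose that the restriction is a shelling. By the proof of Theorem \ref{thm:shell}, each of its stages occurs in an LP orientation of $Q$. A suitable value at the apex shows the same for each stage on $P_n$, and (S1) applies.

Conversely, take a shelling of $P_n^*$, and an initial set whose intersection $S$ with the vertex set of $Q$ is non-empty and proper. Reversing the order if necessary, we may assume that this initial set contains the apex. Let $B$ be the union of the facets of $Q^*$ that correspond to $S$. The polytope $P_n^*$ is a pyramid over $Q^*$, and the facets of the initial set form the union of $Q^*$ and a cone over $B$. This union is homotopy equivalent to the suspension of $B$, and it is a ball by (S2). So $B$ has zero reduced homology. The proof of Theorem \ref{thm:shell} then gives $\arcs(S)\le k$, and the restriction is a shelling. \qed

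\medskip
For $d=4$, formula \eqref{eq:exact} and Proposition \ref{prop:valleys} give the exact values
\begin{align*}
\sh(C(n,4))&=n\big((3+\sqrt3)^{n-3}+(3-\sqrt3)^{n-3}\big),\\
\lp(C(n,4))&=n\,[z^{n-2}]\sum_{j=0}^2\frac{(2z^2)^j}{(1-2z)^{j+1}(1-4z)^j}.
\end{align*}
The first cases are as follows.
\begin{center}
\begin{tabular}{|c||r|r|r|r|r|}\hline
$n$ & 6 & 7 & 8 & 9 & 10\\ \hline\hline
$\hk$ & 720 & 5040 & 40320 & 362880 & 3628800\\ \hline
$\sh$ & 648 & 3528 & 19008 & 101088 & 531360\\ \hline
$\lp$ & 648 & 3528 & 18944 & 99648 & 512640\\ \hline
\end{tabular}
\end{center}

\subsection{Proof of Theorem \ref{thm:lower}}
We count orderings produced by a hyperplane that may turn as it moves. Such orderings are known as broken line shellings or pseudo-sweeps; see \cite{PP}.

Let $V$ be the vertex set of $P$. Call $S\subseteq V$ \emph{separable} if some affine function $g$ is negative on $S$ and positive on $W=V\setminus S$. The empty set is separable. Call $v\in W$ \emph{available} if some affine function is negative on $S$, zero at $v$ and positive on $W\setminus\{v\}$. In that case $(S,v)$ is good by (S1), and $S\cup\{v\}$ is separable.

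We claim that a separable set has at least $\min\{|W|,k+1\}$ available vertices. Otherwise the set $T$ of available vertices satisfies $|T|\le k$ and $T\ne W$. Since $P$ is $k$-neighborly, some affine function $h$ is zero on $T$ and positive on $V\setminus T$. Perturb $g$ so that the ratios $g(w)/h(w)$ for $w\in W\setminus T$ are distinct. Let $t>0$ be the least of them, attained at $v$. Then $g-th$ is negative on $S$, zero at $v$, and positive on the rest of $W$, including $T$. So $v\notin T$ is available, a contradiction.

Starting from $S=\emptyset$ and adding available vertices one at a time, we obtain at least
\[ \prod_{m=1}^n\min\{m,k+1\}=k!\,(k+1)^{n-k} \]
shellings. The graph of $P$ is complete, so they give distinct acyclic USOs, all with the Holt-Klee property. \qed

\section{Concluding remarks}

On cyclic polytopes of even dimension, the three classes of orientations have simple descriptions. Every ordering is an acyclic Holt-Klee USO. The shelling property asks for a perfect matching with at most $d/2$ heavy pairs, and an LP orientation needs such a matching without crossings. Odd dimensions behave differently. Any numbering whose extreme values are at $1$ and $n$ has $\mu'=0$, so $C(n,2k+1)$ has at least $2(n-2)!$ LP orientations. This is why Theorem \ref{thm:count} uses pyramids.

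We have not determined the exact base of the least value of $\sh(P)$ over neighborly polytopes. For neighborly $4$-polytopes, Theorems \ref{thm:count} and \ref{thm:lower} place it between $3$ and $3+\sqrt3$. We do not know whether cyclic polytopes attain the minimum.

\end{document}
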